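# Beyond dual cutting half-spaces for Lasso by exploiting deep safe cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hölder dome of Tran *et al.* is a ball cut by one "dual cutting half-space", that is, a half-space containing the dual feasible set of Lasso. We ask what all these half-spaces can achieve together, and whether one can cheaply do better. For incoherent dictionaries and sparse solutions, we show that they discard no atom until the dual suboptimality falls below $3\lambda^2$. We then construct safe half-spaces that cut into the feasible set, using no dual point and no additional matrix-vector product. They discard every atom with a fixed relative margin once the primal suboptimality is of order $\lambda^2/\mu$, where $\mu$ is the coherence. For large Gaussian dictionaries, we obtain a sharp threshold. If $\lambda/\lambda_{\max}>1/\sqrt2$, the new test keeps $1+o(1)$ times the number of active atoms before any iteration, while the domes keep all atoms. If $\lambda/\lambda_{\max}<1/\sqrt2$, no safe test reading the same data discards a positive fraction of the atoms, whichever typical property of the dictionary it assumes.

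## I. Introduction

Many tasks in signal processing and statistics require approximating a vector $y\in\mathbb R^m$ with a few columns (*atoms*) of a *dictionary* $A=[a_1,\dots,a_n]$. A standard formulation [1] is the Lasso problem with parameter $\lambda>0$:

$$x^\star\in\arg\min_{x\in\mathbb R^n}\ P(x)\triangleq\tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1. \tag{1}$$

*Safe screening*, due to El Ghaoui *et al.* [2], lowers the cost of (1) by certifying that some entries of $x^\star$ vanish. The certificate usually comes from a *safe region*, a set known to contain the dual solution [3], [4]. The GAP sphere and GAP dome [5] were improved by Tran *et al.* [6], who characterized the half-spaces containing the dual feasible set and used one of them to build the *Hölder dome*. This dome also appears in [7], and it lies inside the more recent RYU ball [8].

The characterization in [6] describes a whole cone of half-spaces, of which the dome uses only one. Moreover, the one experiment of [6] in which the dome brings no gain involves a Gaussian dictionary. This suggests a question: *on such dictionaries, should one use more dual cutting half-spaces, or leave this family?*

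In this paper, we show that one should leave it. We first bound the power of the entire family (Theorem 1). We then introduce safe half-spaces outside it, which we call *deep cuts* (Theorem 2). They tolerate a much larger suboptimality (Theorem 3), and their depth is optimal for the data they use (Theorem 4). Finally, in the Gaussian setup of [6], we find the threshold on $\lambda$ for safe screening from the correlations $A^Ty$ (Theorem 5).

Several ingredients are classical. Enclosing the solution of a complementarity problem by a fixed-point argument comes from interval analysis [9], [10]. The enclosures of [10] assume H-matrices, whereas our Gram matrix may be singular. Solving a restricted problem and checking the other atoms is the standard technique of support recovery [11], [12]. Our impossibility proof uses the second-moment method of detection theory [13].

Among other screening methods, sure independence screening [14], [15] also ranks correlations, and [15] exploits coherence. Its guarantees concern the support of a generative model rather than that of $x^\star$. Strong rules [16] concern $x^\star$ but are not safe in general. Safe tests for nonzero entries were proposed in [17] for the Elastic-Net.

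Sections II and III set the notations and the background. Section IV presents the deep cuts, and Section V studies Gaussian dictionaries. The proofs are in the Appendix.

## II. Notations

Atoms have unit norm and $G\triangleq A^TA$. The number $\mu\in(0,1]$ is a known upper bound on the coherence $\max_{i\ne j}|G_{ij}|$.

The restricted isometry constant $\delta_r(M)$ of a matrix $M$ is the largest spectral norm $\|M_T^TM_T-I\|$ over sets $T$ of at most $r$ columns. We write $\delta_r=\delta_r(A)$ and recall that $\delta_r\le(r-1)\mu$.

The nondecreasing, 1-Lipschitz maps
$$\operatorname{soft}(s)\triangleq\operatorname{sign}(s)(|s|-\lambda)_+,\qquad \operatorname{clip}(s)\triangleq s-\operatorname{soft}(s)$$
act entrywise on vectors.

## III. Background

### A. Dual problem and optimality conditions

The dual of (1) maximizes $D(u)\triangleq\frac12\|y\|_2^2-\frac12\|y-u\|_2^2$ over $\mathcal U\triangleq\{u:\|A^Tu\|_\infty\le\lambda\}$. Its unique solution satisfies, for every minimizer $x^\star$,

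$$u^\star=y-Ax^\star,\qquad A^Tu^\star\in\lambda\,\partial\|x^\star\|_1. \tag{2}$$

Equivalently, for any $\alpha>0$, a vector $x$ solves (1) if and only if

$$\alpha x=\operatorname{soft}\big(\alpha x+A^T(y-Ax)\big). \tag{3}$$

In particular, $x^\star=0$ when $\lambda\ge\lambda_{\max}\triangleq\|A^Ty\|_\infty$.

### B. Safe screening

By (2), a compact region $\mathcal R\ni u^\star$ yields the test

$$\max_{v\in\mathcal R}|\langle a_i,v\rangle|<\lambda\ \Longrightarrow\ x^\star_i=0. \tag{4}$$

For $\eta\in(0,1)$, we denote the set of nearly active atoms by
$$\mathcal W_\eta\triangleq\{j:|\langle a_j,u^\star\rangle|\ge(1-\eta)\lambda\}.$$
It contains the support of every minimizer.

### C. Dual cutting half-spaces

For $u\in\mathcal U$, the ball $\mathcal B(u)\triangleq\{v:\langle v-y,v-u\rangle\le0\}$ is safe [4]. By [6, Lemma 1], the half-spaces containing $\mathcal U$ are exactly the sets

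$$\{v:\langle Ax,v\rangle\le b\},\qquad x\in\mathbb R^n,\quad b\ge\lambda\|x\|_1. \tag{5}$$

The Hölder dome of a couple $(x,u)$ intersects $\mathcal B(u)$ with (5) for $b=\lambda\|x\|_1$. Using all the half-spaces (5) gives
$$\mathcal R_{\rm all}(u)\triangleq\mathcal B(u)\cap\mathcal U.$$

This region lies in the Hölder dome for every $x$, hence in both GAP regions [6]. It also lies in the RYU ball, whose defining inequality is the sum of the two inequalities defining the Hölder dome. If (4) fails for $\mathcal R_{\rm all}(u)$, it thus fails for all these regions.

## IV. Safe screening with deep cuts

We start with a limit on what the half-spaces (5) can do, regardless of computational cost.

**Theorem 1.** *Assume $\delta\triangleq\delta_{|\mathcal W_\eta|+2}\le\eta/4$. Let $u\in\mathcal U$ and $\Delta\triangleq D(u^\star)-D(u)$. Test (4) with $\mathcal R_{\rm all}(u)$ fails for every $i$ such that*
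$$\lambda-\big|\langle a_i,\tfrac12(u+u^\star)\rangle\big|\le\sqrt{(1-\delta)\Delta/2}.$$
*In particular, it discards no atom if $\Delta\ge3\lambda^2$.*

The proof is in Appendix A. It shows that one correlation can be moved to $\pm\lambda$ while the others barely change, so that no constraint of $\mathcal U$ prevents the move.

The same weak interaction between atoms implies that each $\langle a_j,u^\star\rangle$ is nearly determined by the $j$th entry of a gradient step. Our cuts quantify this fact.

**Theorem 2.** *Let $x\in\mathbb R^n$ and $z=A^T(y-Ax)$. For $w\in\mathbb R^n$ and $t\ge0$, put*
$$\mathcal S\triangleq\operatorname{supp}(x)\cup\{j:|w_j|+t\ge\lambda\}.$$
*Assume that one of the following holds.*

*(a) With $K\triangleq1+1/\mu$ and $\xi\triangleq(1+\mu)x$, we have $w=\xi+z$ and*
$$\Phi(t)\triangleq\sum_{j=1}^n\max_\pm\big|\operatorname{soft}(w_j\pm t)-\xi_j\big|\le Kt. \tag{6}$$

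*(b) For some $r$ and $\delta$ with $\delta_r\le\delta<1$, we have $w=x+z$, $t=\frac{\delta}{1-\delta}\|\operatorname{soft}(w)-x\|_2$ and $|\mathcal S|<r$.*

*Then, for all $j$,*
$$\operatorname{clip}(w_j-t)\le\langle a_j,u^\star\rangle\le\operatorname{clip}(w_j+t). \tag{7}$$
*Hence every minimizer satisfies*
$$|w_i|+t<\lambda\ \Longrightarrow\ x_i^\star=0. \tag{8}$$
*Moreover, some minimizer has $x_i^\star\ne0$ for all $i$ with $|w_i|-t>\lambda$.*

The proof is in Appendix B. The cuts (7) tighten every Hölder half-space. Indeed, for any $x'$,
$$\langle Ax',u^\star\rangle\le\sum_jx'_j\operatorname{clip}\big(w_j+t\operatorname{sign}(x'_j)\big)\le\lambda\|x'\|_1.$$

In version (a) we always use the smallest solution $t^\star$ of (6), and discard nothing if there is none. Since $\Phi$ is piecewise linear with $O(n)$ breakpoints, $t^\star$ is found in $O(n\log n)$ operations from $z$, which gradient methods already compute. The bound $\mu$ is computed once per dictionary, or is known in closed form for dictionaries such as the union of the identity and Hadamard bases.

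Version (b) costs $O(n)$ and allows supports much larger than $1/\mu$. It requires a bound on $\delta_r$, which is typically known only with high probability.

The next result, proved in Appendix C, shows when the test succeeds.

**Theorem 3.** *Let $k=|\mathcal W_\eta|$ and $\varepsilon=P(x)-P(x^\star)$. Test (8) applies and discards every atom outside $\mathcal W_\eta$:*

- *in version (a), if $k\mu\le\frac14$ and $\varepsilon\le\dfrac{\eta^2\lambda^2}{32\,\mu}$;*
- *in version (b), if $\|x\|_0+k<r$, $\delta_r\le\delta\le\frac14$ and $\varepsilon\le\dfrac{\eta^2\lambda^2}{20\,\delta^2}$.*

For example, suppose that $(k+1)\mu\le\eta/4$, so that Theorems 1 and 3 both apply. Consider any feasible couple with
$$3\lambda^2\le D(u^\star)-D(u)\le P(x)-D(u)\le\frac{\eta^2\lambda^2}{32\mu}.$$
None of the regions of Section III discards any atom, whereas (8) keeps at most $k$. For fixed $\eta$ and $\mu\asymp m^{-1/2}$, the two ends of this range differ by a factor of order $\sqrt m$.

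**The case $x=0$.** Assume that $K\le n$ is an integer. Let $c_{(1)}\ge\dots\ge c_{(n)}$ be the sorted values $|\langle a_j,y\rangle|$, and let $\lambda_K$ be the mean of the first $K$. Then
$$\Phi(t)=\max_{0\le k\le n}\sum_{j\le k}\big(c_{(j)}+t-\lambda\big).$$
If $\lambda<\lambda_K$, the term $k=K$ shows that (6) has no solution. If $\lambda>\lambda_K$, then (6) holds strictly at $t=\lambda-c_{(K)}>0$, so
$$t^\star=\max_{0\le k<K}\frac{\sum_{j\le k}(c_{(j)}-\lambda)}{K-k}<\lambda-c_{(K)}.$$
We obtain a simple rule: *if $\lambda$ exceeds the mean of the $K$ largest correlations, only the $K-1$ most correlated atoms can be active.*

The depth $t^\star$ cannot be improved, as we prove in Appendix D.

**Theorem 4.** *In version (a), assume that $t^\star$ exists and $|\mathcal S|<K$. There are a dictionary $A'\in\mathbb R^{n\times n}$ with unit atoms and coherence at most $\mu$, and an observation $y'$, such that:*

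- *$A'^T(y'-A'x)=z$;*
- *the unique Lasso solution for $(A',y')$ is nonzero at every $i$ with $x_i=0$ and $|w_i|+t^\star>\lambda$.*

No safe test reading only $(\lambda,\mu,x,z)$ can therefore discard any of these atoms. The hypotheses hold automatically when $x=0$ and $\lambda>\lambda_K$.

## V. Gaussian dictionaries

We now analyze the Gaussian setup of [6] in high dimension. The vectors $y,a_1,\dots,a_n$ are independent and uniform on the unit sphere. We let $m\to\infty$ with $1\le n/m=O(1)$, and take $\lambda=\theta\lambda_{\max}$ for a fixed $\theta\in(0,1)$. "W.h.p." means with probability tending to one. We set

$$\ell=\sqrt{2\log(n)/m},\qquad\mu=2\ell,\qquad r=\lceil n^{1-\theta^2/5}\rceil,\qquad\delta=n^{-\theta^2/11}. \tag{9}$$

A *correlation test* is a measurable map from $(y,\lambda,A^Ty)$ to a set of discarded indices. It is *safe on a class* $\mathcal C$ of dictionaries if, for all $A\in\mathcal C$, all $y$ and all $\lambda$, each discarded index is a zero of some minimizer. For instance, version (a) at $x=0$ is a correlation test that is safe on the dictionaries of coherence at most $\mu$.

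**Theorem 5.**

*(i) For every $\theta$, the following holds w.h.p. The region $\mathcal R_{\rm all}(u)$ discards no atom whenever $D(u^\star)-D(u)\ge3\lambda^2$, and this includes every feasible multiple $u$ of $y$. Version (b) keeps only $o(n)$ atoms at every $x$ with $\|x\|_0\le r/2$ and $P(x)-P(x^\star)\le n^{\theta^2/6}\lambda^2$.*

*(ii) If $\theta>1/\sqrt2$, then w.h.p. the coherence is at most $\mu$, the minimizer is unique, $\|x^\star\|_0=n^{1-\theta^2+o(1)}$, and version (a) at $x=0$ keeps $(1+o(1))\|x^\star\|_0$ atoms. If $\theta>\sqrt3/2$, it keeps exactly $\operatorname{supp}(x^\star)$ w.h.p.*

*(iii) Let $\theta<1/\sqrt2$, and let $\mathcal C_m$ be any measurable classes with $\mathbb P(A\in\mathcal C_m)\to1$. Every correlation test that is safe on $\mathcal C_m$ discards $o(n)$ atoms in expectation.*

The proof is in Appendices E and F.

Above the threshold, $A^Ty$ is the only product with the full dictionary needed to solve (1), and the remaining problem has $o(\sqrt m)$ atoms.

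Below the threshold, the failure is not specific to coherence. The class $\mathcal C_m$ may impose restricted isometry, spectral bounds, or any other typical property, even one that cannot be checked efficiently. To discard a positive fraction of the atoms safely, one must read more of $A$ than $A^Ty$.

## VI. Conclusion

On incoherent dictionaries, even the full family of dual cutting half-spaces needs a dual accuracy of order $\lambda^2$ before it discards an atom. Deep cuts work at a polynomially coarser accuracy, and they attain the threshold $1/\sqrt2$ for correlation tests on Gaussian dictionaries.

These gains require high dimension and incoherence. We report no experiments, and we claim no gain at the size $(100,500)$ used in [6] or for its Toeplitz dictionaries. Since (8) is cheap, it can be run alongside the Hölder dome test.

## Appendix: Proofs

### A. Proof of Theorem 1

If $|\langle a_i,u^\star\rangle|=\lambda$, the test fails because $u^\star\in\mathcal R_{\rm all}(u)$. We may thus assume $x_i^\star=0$.

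Let $\bar u=\frac12(u+u^\star)\in\mathcal U$ and $\gamma=\lambda-|\langle a_i,\bar u\rangle|\in[0,\lambda]$. Choose $\sigma=\pm1$ with $\sigma\langle a_i,\bar u\rangle\ge0$. Put $T=\mathcal W_\eta\cup\{i\}$, and let $d$ be the vector supported on $T$ with
$$(Gd)_i=\sigma\gamma,\qquad(Gd)_j=0\quad\text{for }j\in T\setminus\{i\}.$$
Since $G_{TT}\succeq(1-\delta)I$, we have
$$\|d\|_2\le\frac{\gamma}{1-\delta},\qquad\|Ad\|_2^2\le\frac{\gamma^2}{1-\delta}\le\frac\Delta2.$$
The point $v=\bar u+Ad$ satisfies $\langle a_i,v\rangle=\sigma\lambda$. It remains to show that $v\in\mathcal R_{\rm all}(u)$.

For $j\in T\setminus\{i\}$, we have $\langle a_j,v\rangle=\langle a_j,\bar u\rangle$. For $j\notin T$, the restricted isometry bound on $T\cup\{j\}$ gives
$$|\langle a_j,v\rangle|\le(1-\eta/2)\lambda+\delta\|d\|_2\le(1-\eta/2)\lambda+\eta\lambda/3<\lambda.$$
Hence $v\in\mathcal U$.

Next, $\Delta=\langle y-\bar u,u^\star-u\rangle$ and $2\bar u-y-u=-Ax^\star$. Also $\langle Ad,Ax^\star\rangle=0$, because $\operatorname{supp}(x^\star)\subseteq T\setminus\{i\}$. Therefore
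$$\langle v-y,v-u\rangle=-\tfrac12\Delta-\langle Ad,Ax^\star\rangle+\|Ad\|_2^2\le0,$$
so $v\in\mathcal B(u)$. The last claim follows from $\gamma\le\lambda$ and $\delta\le1/4$. ∎

### B. Proof of Theorem 2

In both cases we find $\alpha>0$, $\hat x$ and $e$ such that

$$\|e\|_\infty\le t,\qquad w+e=\alpha\hat x+A^T(y-A\hat x),\qquad\alpha\hat x=\operatorname{soft}(w+e). \tag{10}$$

By (3), $\hat x$ is then a minimizer and $A^Tu^\star=\operatorname{clip}(w+e)$. All the claims follow from this and (2).

*(a)* Let $\alpha=1+\mu$ and $E=G-\alpha I$. All entries of $E$, including the diagonal ones, are at most $\mu$ in magnitude. For $e\in[-t,t]^n$, put
$$x(e)=\operatorname{soft}(w+e)/\alpha,\qquad F(e)=E\,(x-x(e)).$$
By monotonicity of $\operatorname{soft}$ and (6),
$$\|F(e)\|_\infty\le\mu\|x-x(e)\|_1\le\Phi(t)/K\le t.$$
Brouwer's theorem gives a fixed point $e=F(e)$. With $\hat x=x(e)$,
$$w+e=\alpha x+z+(G-\alpha I)(x-\hat x)=\alpha\hat x+A^T(y-A\hat x),$$
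which proves (10).

*(b)* Let $\alpha=1$, let $\hat x$ minimize $P$ over the vectors supported on $\mathcal S$, and put $e=(G-I)(x-\hat x)$. The middle identity of (10) holds by construction. The last identity holds on $\mathcal S$, by (3) for the restricted problem. Thus
$$\|\hat x-x\|_2\le\|\operatorname{soft}(w)-x\|_2+\|e_{\mathcal S}\|_2\le\|\operatorname{soft}(w)-x\|_2+\delta\|\hat x-x\|_2.$$
For every $j$ we have $|\mathcal S\cup\{j\}|\le r$, so $|e_j|\le\delta\|\hat x-x\|_2\le t$. For $j\notin\mathcal S$, this gives $\operatorname{soft}(w_j+e_j)=0=\hat x_j$. ∎

### C. Proof of Theorem 3

Write $W=\mathcal W_\eta$ and $d=x^\star-x$. By (2),

$$\varepsilon=\tfrac12\|Ad\|_2^2+\sum_j\big(\lambda|x_j|-x_j\langle a_j,u^\star\rangle\big)\ge\tfrac12\|Ad\|_2^2+\eta\lambda\|d_{W^c}\|_1. \tag{11}$$

With $\alpha$ as in Appendix B, let $w^\star=\alpha x^\star+A^Tu^\star$. Then
$$w=w^\star+(G-\alpha I)d,\qquad\operatorname{soft}(w^\star)=\alpha x^\star,\qquad|w^\star_j|<(1-\eta)\lambda\ \text{ for }j\notin W.$$

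*(a)* We have $\|d\|_2^2\le\|Ad\|_2^2+\mu\|d\|_1^2$. Together with (11) and $k\mu\le\frac14$, this gives
$$\|d_W\|_1\le\sqrt k\|d\|_2\le\sqrt{2k\varepsilon}+\tfrac12\|d\|_1.$$
Using (11) again,
$$\tau\triangleq\mu\|d\|_1\le2\mu\sqrt{2k\varepsilon}+\frac{2\mu\varepsilon}{\eta\lambda}\le\Big(\frac14+\frac1{16}\Big)\eta\lambda<\frac{\eta\lambda}3.$$
Since $\|w-w^\star\|_\infty\le\tau$, we get $|w_j|+2\tau<\lambda$ for $j\notin W$. The quantity $|\operatorname{soft}(w_j\pm2\tau)-\alpha x_j^\star|$ is therefore zero outside $W$, and it is at most $3\tau$ on $W$. Hence
$$\Phi(2\tau)\le\alpha\|d\|_1+3k\tau=(K+3k)\tau\le2K\tau.$$
Thus $t^\star\le2\tau$, and every $j\notin W$ passes the test.

*(b)* The vector $d$ is supported on $\operatorname{supp}(x)\cup W$, which has fewer than $r$ elements. By (11), $\|d\|_2^2\le8\varepsilon/3$, so $\tau\triangleq\delta\|d\|_2\le\frac38\eta\lambda$.

Both $\|w-w^\star\|_\infty$ and $\|(w-w^\star)_W\|_2$ are at most $\tau$. Hence $\operatorname{soft}(w)$ vanishes outside $W$ and $\|\operatorname{soft}(w)-x^\star\|_2\le\tau$. It follows that
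$$t\le\frac{1+\delta}{1-\delta}\,\tau\le\frac53\tau.$$
For $j\notin W$, we obtain $|w_j|+t<(1-\eta)\lambda+\frac83\tau\le\lambda$. In particular $\mathcal S\subseteq\operatorname{supp}(x)\cup W$, so $|\mathcal S|<r$. ∎

### D. Proof of Theorem 4

Since $\Phi$ is continuous and nonnegative, minimality gives $\Phi(t^\star)=Kt^\star$. Let $\phi_j$ be the $j$th term of $\Phi(t^\star)$. It vanishes outside $\mathcal S$. For $j\in\mathcal S$, monotonicity of $\operatorname{soft}$ provides $\sigma_j=\pm1$ such that
$$\operatorname{soft}(w_j+\sigma_jt^\star)=\xi_j+\sigma_j\phi_j.$$
Set $\sigma_j=0$ outside $\mathcal S$, where this identity also holds. Define
$$G'=I+\mu\operatorname{diag}(\sigma_j^2)-\mu\sigma\sigma^T.$$
This matrix has unit diagonal and off-diagonal entries at most $\mu$ in magnitude. It is positive definite because $\mu|\mathcal S|<1+\mu$.

Take $A'=G'^{1/2}$, $y'=A'x+A'^{-1}z$ and $x'_j=x_j+\sigma_j\phi_j/(1+\mu)$. Then $G'(x'-x)=(1+\mu)(x'-x)-t^\star\sigma$, so
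$$(1+\mu)x'+A'^T(y'-A'x')=w+t^\star\sigma.$$
By (3), $x'$ is the solution for $(A',y')$. If $x_i=0$, then $(1+\mu)|x'_i|=\phi_i=(|w_i|+t^\star-\lambda)_+$. ∎

### E. Proof of Theorem 5, items (i) and (ii)

We first record a sparsity bound, obtained by a standard compressed sensing argument [1].

**Lemma 1.** *Let $M$ be a matrix with $\|M\|\le C$ and $\|M^Ty\|_\infty\le C\lambda$. Suppose that at most $J$ entries of $M^Ty$ exceed $\lambda/2$ in magnitude, and that $\delta_r(M)\le\frac14$ for some $r\ge144C^2J$. Then, for the Lasso with dictionary $M$, every minimizer $\hat x$ satisfies $\|M\hat x\|_2\le4C\lambda\sqrt J$, and $|\mathcal W_{1/4}|\le(1+256C^4)J$.*

*Proof.* By (2),
$$\|M\hat x\|_2^2=\langle M^Ty,\hat x\rangle-\lambda\|\hat x\|_1\le C\lambda\sqrt J\|\hat x\|_2-\tfrac\lambda2\|\hat x\|_1. \tag{12}$$
In particular, $\|\hat x\|_1\le2C\sqrt J\|\hat x\|_2$.

Split $\hat x$ into blocks $\hat x^0,\hat x^1,\dots$ of $r$ entries, by decreasing magnitude. Then $\sum_{l\ge1}\|\hat x^l\|_2\le\|\hat x\|_1/\sqrt r$, and
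$$\tfrac{\sqrt3}2\|\hat x^0\|_2\le\|M\hat x\|_2+\tfrac{\sqrt5}2\|\hat x\|_1/\sqrt r.$$
Hence
$$\|\hat x\|_2\le2\|M\hat x\|_2+3\|\hat x\|_1/\sqrt r\le2\|M\hat x\|_2+\tfrac12\|\hat x\|_2.$$
With (12), this proves the first claim.

An index of $\mathcal W_{1/4}$ with $|(M^Ty)_j|\le\lambda/2$ has $|(M^TM\hat x)_j|\ge\lambda/4$. There are at most $16C^2\|M\hat x\|_2^2/\lambda^2\le256C^4J$ such indices. ∎

**Probabilistic estimates.** Let $c=A^Ty$ and $N(\beta)=|\{j:|c_j|>\beta\ell\}|$. The $c_j$ are independent, with density $f(s)\propto(1-s^2)^{(m-3)/2}$. For fixed $\beta>0$,

$$f(\beta\ell)=\sqrt m\,n^{-\beta^2+o(1)},\qquad\mathbb P(|c_j|>\beta\ell)=n^{-\beta^2+o(1)}. \tag{13}$$

Union bounds and Chebyshev's inequality show that w.h.p. the coherence is at most $2\ell$ and, for fixed $\beta\in(0,1)$,

$$\lambda_{\max}=(1+o(1))\ell,\qquad N(\beta)=n^{1-\beta^2+o(1)}. \tag{14}$$

For $r\le m$, the singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ [1, Theorem 9.26]. A union bound over supports, followed by column normalization, gives $\delta_r=O(\sqrt{r\log(n)/m})$ w.h.p. The same theorem applied to the transposed matrix bounds $\|A\|$. With the values (9), we thus have w.h.p.

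$$\|A\|=O(1),\qquad\delta_r\le\delta. \tag{15}$$

**Item (i).** By (14), at most $n^{1-\theta^2/4+o(1)}=o(r)$ correlations exceed $\lambda/2$ in magnitude. Lemma 1 then gives $|\mathcal W_{1/4}|=o(r)$ and $\|Ax^\star\|_2=o(1)$. Theorems 1 and 3(b) apply with $\eta=1/4$, since $n^{\theta^2/6}\le1/(320\delta^2)$ for large $n$.

A feasible multiple $u=sy$ has $|s|\le\theta$. Therefore, for large $n$,
$$D(u^\star)-D(u)\ge\tfrac12(1-\theta)^2-o(1)\ge3\lambda^2.$$

**Item (ii).** Fix $1/\sqrt2<\beta<\theta<\beta'<1$ and $0<\zeta<\beta^2-\frac12$. Put $t=\ell\,n^{1/2-\beta^2+\zeta}=o(\ell)$. W.h.p., $\beta\ell<\lambda-t$ and $\lambda+t<\beta'\ell<\lambda_{\max}$. Since $K=n^{1/2+o(1)}$,
$$\Phi(t)\le N(\beta)\lambda_{\max}\le Kt.$$
Thus $t^\star\le t$, and at most $N(\beta)<1/\mu$ atoms are kept. These atoms are linearly independent, so the minimizer is unique.

By Theorem 2, $N(\beta')\le\|x^\star\|_0\le N(\beta)$. Moreover, a kept atom $j$ outside the support satisfies $|c_j|>\beta\ell$ and $\big||c_j|-\lambda\big|\le t$.

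Such an atom does not attain $\lambda_{\max}$, so $\lambda$ equals $\theta\max_{l\ne j}|c_l|$, a variable independent of $c_j$. The expected number of $j$ with $|c_j|>\beta\ell$ and $|c_j|$ within $t$ of this variable is at most $4nt\,f(\beta\ell)$. By (13) and Markov's inequality, w.h.p. at most $n^{3/2-2\beta^2+2\zeta}$ inactive atoms are kept.

Now let $\beta,\beta'\to\theta$ and $\zeta\to0$. The limiting exponent $\frac32-2\theta^2$ is smaller than $1-\theta^2$, and it is negative if $\theta>\sqrt3/2$. ∎

### F. Proof of Theorem 5, item (iii)

Fix an index $i$. We construct a second law $\mathbb Q$ for $(A,y)$ under which the input of the test has the same distribution, the dictionary is still typical, and atom $i$ is active.

Let $\kappa=\frac12-\theta^2>0$ and $p=n^{-3\kappa/4}$. Fix $0<\zeta<\min(\kappa/4,\theta^2/22)$, and set $\beta=\sqrt{\theta^2-\zeta}$ and $\beta'=\sqrt{\theta^2+\zeta}$.

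Write $a_i=c_iy+\sqrt{1-c_i^2}\,q$, where $q$ is a unit vector orthogonal to $y$. For $j\ne i$, let $g_j=\langle a_j,q\rangle$ and $\tilde a_j=a_j-g_jq$. Define
$$\psi(s)=\operatorname{sign}(s)\min\{1,\sqrt m(|s|-\beta\ell)_+\},\qquad\chi(s)=\operatorname{sign}(s)\min\{1,\sqrt m|s|\}.$$
With $h_y(a)=\psi(\langle a,y\rangle)\chi(\langle a,q\rangle)$, set
$$\frac{d\mathbb Q}{d\mathbb P}=\Lambda\triangleq\prod_{j\ne i}\big(1+p\,h_y(a_j)\big).$$

**Step 1: the input of the test has the same law.** Let $\mathcal F$ be the $\sigma$-field generated by $y$, $a_i$ and the $\tilde a_j$. It determines $c$, $\lambda$ and all the $|g_j|$.

Under $\mathbb P$, given $\mathcal F$, the signs of the $g_j$ are independent and uniform. Since $\chi$ is odd, $\mathbb E[\Lambda\mid\mathcal F]=1$. Hence $\mathbb Q$ is a probability measure that agrees with $\mathbb P$ on $\mathcal F$. Under $\mathbb Q$, the $g_j$ remain independent given $\mathcal F$, and

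$$\mathbb E_{\mathbb Q}[g_j\mid\mathcal F]=p\,\psi(c_j)\,g_j\chi(g_j). \tag{16}$$

**Step 2: the dictionary is typical.** The law of $A$ under $\mathbb Q$ has density $Z=\mathbb E_y\Lambda$ with respect to its law under $\mathbb P$. Let $y'$ be an independent copy of $y$, and let $a$ be uniform on the sphere. Since $\mathbb E_ah_y(a)=0$,
$$\mathbb EZ^2=\mathbb E_{a_i,y,y'}\big(1+p^2\,\mathbb E_a[h_y(a)h_{y'}(a)]\big)^{n-1}.$$

Let $\Pi$ be the orthogonal projector onto $\operatorname{span}(y',a_i)$. The functions $\psi$ and $\chi$ are bounded by 1 and $\sqrt m$-Lipschitz, so
$$|h_{y'}(a)-h_{y'}(b)|\le\sqrt{2m}\,\|\Pi(a-b)\|_2.$$
The reflection $R=I-2yy^T$ preserves the law of $a$, and $h_y(Ra)=-h_y(a)$. Therefore
$$\begin{aligned}\big|\mathbb E_a[h_y(a)h_{y'}(a)]\big|&=\tfrac12\big|\mathbb E_a\big[h_y(a)\big(h_{y'}(a)-h_{y'}(Ra)\big)\big]\big|\\&\le\sqrt{2m}\,\|\Pi y\|_2\;\mathbb E_a\big[|\langle a,y\rangle|\mathbf 1_{|\langle a,y\rangle|>\beta\ell}\big]\\&\le n^{-\beta^2+o(1)}\|\Pi y\|_2.\end{aligned}$$
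The last step splits the expectation at $2\ell$ and uses (13).

Now $p^2n^{1-\beta^2+o(1)}=n^{1/2-\kappa/2+\zeta+o(1)}=o(\sqrt m)$. Thus, for a deterministic sequence $\epsilon_m\to0$,
$$\mathbb EZ^2\le\mathbb E\exp\big(\epsilon_m\sqrt m\,\|\Pi y\|_2\big).$$
The vector $y$ is independent of the rank-two projector $\Pi$, so for $m\ge4$,
$$\mathbb P(\sqrt m\|\Pi y\|_2>s)=(1-s^2/m)_+^{(m-2)/2}\le e^{-s^2/4}.$$
It follows that $\mathbb EZ^2\to1$. Since $\mathbb EZ=1$, we get $\mathbb E|Z-1|\to0$. In particular, (15) and $A\in\mathcal C_m$ hold w.h.p. under $\mathbb Q$.

**Step 3: an auxiliary solution is strongly correlated with $g$.** From now on, estimates hold w.h.p. under $\mathbb Q$.

By Step 1, (14) holds and $\|g\|_\infty\le2\ell$. Under $\mathbb P$, given $c_j$ with $|c_j|\le2\ell$, the variable $\sqrt m\,g_j$ is asymptotically standard normal, uniformly in $c_j$. The $\mathcal F$-measurable set
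$$\mathcal I=\{j\ne i:|c_j|>\beta'\ell,\ |g_j|\ge m^{-1/2}\}$$
has a binomial cardinality, so $|\mathcal I|=n^{1-\beta'^2+o(1)}$.

Let $\tilde A=[\tilde a_j]_{j\ne i}$, and let $\tilde x$ be the Lasso solution of least Euclidean norm for $(\tilde A,y,\lambda)$. It is $\mathcal F$-measurable. With the subscript $-i$ denoting removal of index $i$, we have
$$\tilde A^Ty=c_{-i},\qquad\|\tilde A\|\le\|A\|,\qquad\tilde A^T\tilde A=A_{-i}^TA_{-i}-gg^T.$$
Thus $\delta_r(\tilde A)\le\delta+4r\ell^2\le2\delta$, and Lemma 1 gives $\|\tilde x\|_0=o(r)$.

Let $x^0=\operatorname{soft}(c_{-i})$. It has at most $N(\beta)=o(r)$ nonzero entries, and $\|x^0\|_2\le2\ell\sqrt{N(\beta)}$. By (3),
$$\tilde x=\operatorname{soft}\big(c_{-i}-(\tilde A^T\tilde A-I)\tilde x\big).$$
Restricting this identity to $\operatorname{supp}(\tilde x)\cup\operatorname{supp}(x^0)$ gives $\|\tilde x-x^0\|_2\le2\delta\|\tilde x\|_2$. Hence
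$$\|\tilde x\|_2\le4\ell\sqrt{N(\beta)},\qquad\|\tilde x-x^0\|_2\le8\delta\ell\sqrt{N(\beta)}.$$

By (16),
$$\mathbb E_{\mathbb Q}[\langle g,\tilde x\rangle\mid\mathcal F]=p\sum_{j\ne i}\psi(c_j)\,g_j\chi(g_j)\,\tilde x_j.$$
If $\tilde x$ is replaced by $x^0$, all terms of the sum are nonnegative. Those indexed by $\mathcal I$ contribute at least
$$|\mathcal I|\,m^{-1/2}(\beta'-\theta-o(1))\,\ell=\ell\,n^{\kappa-\zeta+o(1)}.$$
By the Cauchy–Schwarz inequality, the replacement changes the sum by at most
$$16\delta\ell^2N(\beta)=\ell\,\delta\,n^{\kappa+\zeta+o(1)}.$$
This is negligible because $2\zeta<\theta^2/11$.

The conditional mean of $\langle g,\tilde x\rangle$ is therefore at least $\ell\,n^{\kappa/4-\zeta+o(1)}$. Its conditional variance is at most $\|g\|_\infty^2\|\tilde x\|_2^2=o(\ell^2)$. By Chebyshev's inequality, w.h.p.

$$\langle g,\tilde x\rangle>4\ell. \tag{17}$$

**Step 4: atom $i$ is active.** Suppose that the preceding estimates hold and that some minimizer has $x^\star_i=0$. Identify $x^\star$ with $x^\star_{-i}$. Then $\langle q,u^\star\rangle=-\langle g,x^\star\rangle$. Since $\|u^\star\|_2\le\|y\|_2=1$, dual feasibility gives
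$$\lambda\ge|\langle a_i,u^\star\rangle|\ge\sqrt{1-c_i^2}\,|\langle g,x^\star\rangle|-|c_i|.$$
By (14), $|\langle g,x^\star\rangle|\le2\ell$ for large $m$.

The optimality conditions of the two problems read
$$\tilde A^T(y-\tilde A\tilde x)\in\lambda\partial\|\tilde x\|_1,\qquad\tilde A^T(y-\tilde Ax^\star)-\langle g,x^\star\rangle g\in\lambda\partial\|x^\star\|_1.$$
With $d=\tilde x-x^\star$, monotonicity of the subdifferential gives $\|\tilde Ad\|_2^2\le\langle g,d\rangle\langle g,x^\star\rangle$.

Lemma 1 also applies to $A$, so $\|d\|_0\le r$. Since $4r\ell^2\to0$,
$$\langle g,d\rangle^2\le4r\ell^2\|d\|_2^2\le\|\tilde Ad\|_2^2\le2\ell\,|\langle g,d\rangle|.$$
Hence $|\langle g,d\rangle|\le2\ell$ and $|\langle g,\tilde x\rangle|\le4\ell$, which contradicts (17). So w.h.p. under $\mathbb Q$, every minimizer is nonzero at $i$.

**Conclusion.** The event that the test discards $i$ belongs to $\mathcal F$. By Step 1 and safeness on $\mathcal C_m$,
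$$\begin{aligned}\mathbb P(i\text{ is discarded})&=\mathbb Q(i\text{ is discarded})\\&\le\mathbb P(A\notin\mathcal C_m)+\mathbb E|Z-1|+\mathbb Q(\text{some minimizer vanishes at }i).\end{aligned}$$
The right-hand side tends to zero and, by symmetry, does not depend on $i$. Summing over $i$ completes the proof. ∎
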